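# Sparse control of short-range kinetic Cucker–Smale systems by a fixed minority: the plane is exceptional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse controls for kinetic alignment models act on a small part of the crowd at each instant. This part moves, however, and in the end every agent may have been pushed. We ask whether alignment can be enforced by a bounded control which, over its whole duration, touches only a prescribed fraction of the agents.

We answer this question for the kinetic Cucker–Smale equation with a *short-range* communication rate. By this we mean a nonzero, nonnegative, even $C^1$ function of size $O(|x|^{-\beta})$, with gradient $O(|x|^{-\beta-1})$, for some $\beta>2$. Compactly supported rates are allowed.

In dimension two, every absolutely continuous crowd with compact support can be steered to approximate alignment around any velocity, by a Lipschitz control touching an arbitrarily small fraction of the agents. If the rate is everywhere positive, the crowd can also be made to flock. In every other dimension, and for every fraction smaller than one, there are such crowds for which approximate alignment is impossible.

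## 1. Introduction

Flocks of animals and swarms of robots are often modelled by agents who adjust their velocity to that of their neighbours. If communication decays slowly with distance, the group aligns on its own (Cucker and Smale, 2007; Ha and Liu, 2009). If it decays fast, the group may disperse, and one can try to restore alignment by an external action on few agents.

Bonnet and Rossi (2017), following Piccoli, Rossi and Trélat (2015), proved that it suffices to act on an arbitrarily small fraction of the crowd *at each instant*. Their control set sweeps the whole support. The agents are thus pushed in turn, and the interaction only has to do no harm. The picture which motivates sparse control is different: a few individuals guide a herd that nobody else touches. This article determines when that picture is correct for short-range Cucker–Smale interactions.

The crowd is a probability measure $\mu(t)$ on $\mathbb R^d\times\mathbb R^d$ solving

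$$\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((\Psi[\mu]+u)\mu\big)=0,\qquad \Psi[\mu](x,v)=\int\phi(y-x)(w-v)\,d\mu(y,w).\tag{1}$$

The initial datum $\mu^0$ belongs to the set $P_c^{ac}$ of absolutely continuous probability measures with compact support. Set $\langle x\rangle=1+|x|$. Throughout, $\phi\in C^1(\mathbb R^d)$ is even, nonnegative, not identically zero, and

$$\phi(x)\le C_0\langle x\rangle^{-\beta},\qquad|\nabla\phi(x)|\le C_0\langle x\rangle^{-\beta-1}\qquad\text{for some }\beta>2.\tag{2}$$

Decreasing $\beta$, we assume $\beta<3$.

A *Lipschitz control* is a field $u(t,x,v)$, measurable in $t$ and uniformly Lipschitz in $(x,v)$. Its control set is $\omega(t)=\{u(t,\cdot,\cdot)\ne0\}$. Let $\mathcal T(t,\cdot)$ be the characteristic flow of (1). We impose two constraints.

⋄ **Boundedness constraint**

$$|u(t,x,v)|\le1.\tag{3}$$

⋄ **Minority constraint**

$$\mu^0\big(\{i:\ \mathcal T(t,i)\in\omega(t)\text{ for some }t\ge0\}\big)\le c.\tag{4}$$

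The agents in this set are called *touched*. Constraint (4) implies the population constraint $\mu(t)(\omega(t))\le c$ of the works above.

**Definition 1.** A solution is *$\epsilon$-aligned around $v^*$ from time $T^*$* if $\operatorname{supp}\mu(t)\subset\mathbb R^d\times B(v^*,\epsilon)$ for all $t\ge T^*$. It *flocks* if the diameter of its support stays bounded in $x$ and tends to zero in $v$.

**Theorem 1.** *Let $d=2$ and assume (2). For all $\mu^0\in P_c^{ac}$, $c>0$, $v^*\in\mathbb R^2$ and $\epsilon>0$, there are a time $T^*$ and a Lipschitz control, vanishing after $T^*$ and satisfying (3) and (4), for which the solution is $\epsilon$-aligned around $v^*$ from time $T^*$. If $\phi>0$ everywhere, the control can be chosen so that the solution also flocks.*

**Theorem 2.** *Let $d\ne2$ and assume (2). For all $c\in(0,1)$ and $\epsilon>0$, there is $\mu^0\in P_c^{ac}$ such that no control satisfying (3) and (4) makes the solution $\epsilon$-aligned, around any velocity or from any time.*

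The role of the dimension has a heuristic explanation. At time $t$ a dispersing crowd has size $t$. Leaders with bounded acceleration can circulate in it at speed $\sqrt t$, which produces a current of density $t^{1/2-d}$. Confining a piece of the crowd of size $\ell$ takes a force $\ell/t^2$, so pieces of size $t^{5/2-d}$ can be confined. This exceeds the interaction range only if $d\le2$. On the line, a closed circuit carries no net current.

In the plane, we therefore cut the crowd into many cells and hold each one in a trap generated by beams of leaders. The main difficulty is the interaction inside a cell, about whose density nothing is known. It is handled by an invariance estimate (Lemma 1) that is uniform over all crowds.

Other sparse strategies with a changing controlled population are given by Caponigro et al. (2015, 2017). The first of these papers also proves local controllability through one agent, near almost every consensus point of the finite-dimensional model. Control of replicated units by a leader goes back at least to Brockett (2010). Flocking behind a leader under long-range communication is studied by Shen (2007) and Motsch and Tadmor (2011). For a continuum driven by finitely many leaders, optimal controls and optimality conditions are obtained by Fornasier et al. (2014) and Sartor et al. (2026). We know of no earlier global controllability result for short-range rates under (4).

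Several ideas are borrowed. The traps use alternating-gradient focusing (Courant and Snyder, 1958; Paul, 1990). The barrier in Lemma 1 is modelled on the Barenblatt profile, and the estimate is a relative of the overhang bound of Paterson et al. (2009). The conserved quantity on the line is classical, see Ha et al. (2019). For $d\ge3$ we use a multiplier in the manner of Lions and Perthame (1992), and a two-point estimate in the manner of Crippa and De Lellis (2008).

Our control depends on $\phi$ and $\mu^0$, and we do not estimate its duration or its Lipschitz constant. Rates decaying more slowly than (2), and interactions that are nonlinear in the velocity, are not treated.

Section 2 contains an approximation result and the invariance estimate. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4.

## 2. Kinetic Cucker–Smale systems

### 2.1 Transport equations and labelled controls

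We label an agent by its initial state $i\in\mathbb R^{2d}$ and write $di$ for $d\mu^0(i)$. Statements about all agents are meant almost everywhere. The force exerted on $i$ by a set $A$ of agents is

$$\Psi_i^A=\int_A\phi(x_j-x_i)(v_j-v_i)\,dj,$$

and we write $\Psi_i$ when $A$ is the whole crowd. A *labelled control* is a bounded measurable map $(t,i)\mapsto u_i(t)$. It generates the system

$$\dot x_i=v_i,\qquad\dot v_i=\Psi_i+u_i.\tag{5}$$

This is a locally Lipschitz differential equation in $L^\infty(\mu^0)$. The interaction cannot increase the largest speed, so solutions are global. Lipschitz controls are the special case $u_i=u(t,x_i,v_i)$, and $\mu(t)$ is then the law of $(x_i,v_i)$ (Piccoli et al., 2015, Section 2). We shall often prescribe the trajectories of some agents and read off their controls from (5).

**Proposition 1.** *Let $d=2$ and $\mu^0\in P_c^{ac}$. Let $\bar u$ be a labelled control on $[0,T]$ with $|\bar u_i|\le1/2$, vanishing for $i\notin S$, and let $\bar Z_i=(\bar x_i,\bar v_i)$ be its trajectories. For every $\delta>0$ there is a Lipschitz control on $[0,T]$ which satisfies (3), touches a mass at most $\mu^0(S)+\delta$, and whose trajectories satisfy $\int|Z_i(T)-\bar Z_i(T)|\,di\le\delta$.*

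*Proof.* All trajectories considered stay in a fixed ball, where the interaction is Lipschitz. Below, $C$ depends only on $\phi,\mu^0,T$. By Gronwall's lemma, states depend continuously on controls in $L^1$. By density, we may thus assume that $S$ is a finite union of dyadic cubes, that $\bar u_i$ is independent of $i$ on each of them, and that $\bar u$ vanishes for small times. We choose three small numbers $\theta,r,\varepsilon$, in this order.

Cut $S$ into cubes $S_n$ of half-side $r$, on which the control is $\bar u_n$. Let $(X_n,V_n)$ be the trajectory $\bar Z$ of a label within $\theta r$ of the centre of $S_n$. These labels can be chosen successively so that $V_n(t)\ne V_m(t)$ for all $t$ and $n\ne m$. Indeed, the labels excluded by $V_m$ lie in the image of the three-dimensional set $\{(t,x,V_m(t))\}$ under the backward flow, which is null in $\mathbb R^4$.

Put $b(t)=\max\{(1-4\theta)r-t/10,\ \varepsilon\}$ and

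$$K_n(t)=\Big\{|v-V_n(t)|_\infty\le b(t),\quad|x-X_n(t)|_\infty\le(1-4\theta)r+\int_0^tb\Big\}.$$

Let $K_n^+(t)$ be this box dilated by $1+\theta$ about its centre. The dilated boxes are pairwise disjoint. For $t\le10r$, their half-sides are at most $(1-2\theta)r$, while $\bar u=0$ and their centres are at least $2(1-\theta)re^{-Cr}$ apart. For $t\ge10r$ we have $b=\varepsilon$, and the $V_n$ are distinct.

Let $\chi_n\in[0,1]$ be Lipschitz, equal to $1$ near $K_n(t)$ and supported in $K_n^+(t)$. The control

$$u=\sum_n\chi_n\Big(\bar u_n-\frac{v-V_n}{4b}\Big)$$

satisfies (3). Set $e(t)=\int|Z_i-\bar Z_i|\,di$, and note that $e(t)\le Ct$.

An agent which first meets some $K_n^+$ at a time $t\le10r$ started within $(1-2\theta)r+Cr^2$ of $(X_n,V_n)(0)$, hence in $S_n$. Suppose instead that it first does so later, during $[k\varepsilon,(k+1)\varepsilon]$. At time $k\varepsilon$ it is still untouched, and its velocity is within $C\varepsilon$ of $V_n(k\varepsilon)$. The flow of $(v,\Psi[\mu(t)])$ distorts volumes by a bounded factor, so such labels have Lebesgue measure $O(\varepsilon^2)$. Sum over $k$ and $n$. By absolute continuity, the touched mass outside $S$ tends to zero with $\varepsilon$.

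As long as $C(r+e)<1/4-1/10$, the field points into $K_n(t)$ on its velocity faces. Agents starting in $K_n(0)$ then stay in $K_n(t)$ and satisfy $|Z_i-\bar Z_i|\le Cr$. Untouched agents outside $S$ satisfy $|Z_i-\bar Z_i|\le C\int_0^te$. The remaining agents have a mass $m$ which is as small as we wish, since $S\setminus\bigcup K_n(0)$ has volume at most $16\theta|S|$. Thus $e(t)\le C(r+m)+C\int_0^te$, and Gronwall's lemma concludes. □

### 2.2 Invariance properties

Equation (1) is Galilean invariant, so we take $v^*=0$ in Theorem 1. The interaction also preserves half-spaces of the form $\{P\cdot v\le w_0\}$. The next lemma shows that it almost preserves sets whose boundary depends on the position.

**Lemma 1.** *Let $A$ be a set of agents. For $i\in A$ and $t\in[t_0,t_1]$, let $w_i=P(t)\cdot v_i+H(t,x_i)$ be bounded and uniformly Lipschitz in $t$. Assume that $|H(t,x_i)-H(t,x_j)|\le b(t)|x_i-x_j|$ on $A$, that $w_i(t_0)\le w_0$, and that*

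$$\dot w_i\le P\cdot\Psi_i^A+f(t)\qquad\text{whenever }w_i>w_0,$$

*where $b,f\ge0$ are bounded. Then, with $C$ depending only on $C_0$ and $\beta$,*

$$w_i(t_1)\le w_0+\int_{t_0}^{t_1}f+C\Big(\int_{t_0}^{t_1}b^\beta\Big)^{1/\beta}.$$

*Proof.* Subtracting $w_0+\int_{t_0}^tf$ from $H$, we may assume $w_0=0$ and $f=0$. The flux $F_{ij}=\phi(x_j-x_i)P\cdot(v_j-v_i)$ is antisymmetric. If $r=w_i-w_j>0$, then $F_{ij}\le\phi(x_j-x_i)(b|x_j-x_i|-r)$. This is positive only when $|x_j-x_i|>r/b$, so

$$F_{ij}\le C_0b^\beta(w_i-w_j)^{1-\beta}.\tag{6}$$

For $\varepsilon>0$ and $K$ large, set $W(t)=(\varepsilon+K\int_{t_0}^tb^\beta)^{1/\beta}$ and

$$\mathcal H(t,\alpha)=\int_A(w_i-\alpha)_+\,di,\qquad\bar{\mathcal H}(t,\alpha)=\frac{2(W-\alpha)_+^3}{W^2},\qquad G(t)=\max_{\alpha\in\mathbb R}(\mathcal H-\bar{\mathcal H}).$$

The function $\mathcal H$ is convex, nonincreasing and $1$-Lipschitz in $\alpha$, while $\partial_\alpha\bar{\mathcal H}\le-3/2$ for $\alpha\le W/2$. Hence the maximum is attained at some $\alpha\in[W/2,W]$. Moreover $G$ is Lipschitz and $G(t_0)=0$.

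Fix a time at which $G$, $W$ and almost every $w_i$ are differentiable. Fix such a maximizer $\alpha$, and put $\lambda=W-\alpha$. At $\alpha$, the convex function $\mathcal H$ is touched from above by the $C^2$ function $\bar{\mathcal H}+G$. So no mass has $w_i=\alpha$, and the mass above $\alpha$ is $6\lambda^2/W^2$.

Let $m_+(r)$ and $m_-(r)$ be the masses with $w_i$ in $(\alpha,\alpha+r]$ and in $[\alpha-r,\alpha)$. The first-order Taylor remainder of $\mathcal H$ at $\alpha\pm2r$ is at least $rm_\pm(r)$, and at most that of $\bar{\mathcal H}$. Therefore

$$m_+(r)\le\frac{24\lambda\min\{r,\lambda\}}{W^2},\qquad m_-(r)\le\min\Big\{1,\frac{24r(\lambda+2r)}{W^2}\Big\},$$

and $m_+m_-\le C\lambda^2W^{-2}\min\{1,r^2/W^2\}$. By antisymmetry, (6) and $1<\beta<3$,

$$\partial_t\mathcal H(t,\alpha)\le\iint_{w_i>\alpha>w_j}F_{ij}\,di\,dj\le Cb^\beta\int_0^\infty r^{-\beta}m_+(r)m_-(r)\,dr\le Cb^\beta\lambda^2W^{-1-\beta}.$$

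On the other hand, $\lambda\le W/2$ gives $\partial_t\bar{\mathcal H}\ge4\lambda^2\dot W/W^2=(4K/\beta)b^\beta\lambda^2W^{-1-\beta}$. For $K$ large, we get $\dot G=\partial_t(\mathcal H-\bar{\mathcal H})(t,\alpha)\le0$. Hence $\mathcal H(t_1,W(t_1))\le G(t_1)\le0$. Let $\varepsilon\to0$. □

Set $z_i=x_i-tv_i$, so that $\frac{d}{dt}(x_i/t)=-z_i/t^2$.

**Corollary 1.** *Let $Z\ge\sup|x_i(0)|$. Suppose that, up to time $t$, every agent satisfies $|z_i|\le Z$ whenever $u_i\ne0$. Then all agents satisfy*

$$|z_i(t)|\le Z+Ct^{1/\beta},\qquad|\Psi_i(t)|\le C(Z+t^{1/\beta}+1)/t,$$

*where $C$ depends only on $\phi$.*

*Proof.* Apply Lemma 1 to $e\cdot z_i$ for unit vectors $e$, with $b=1$ and $f=0$. For the second bound, write $t(v_j-v_i)=x_j-x_i-z_j+z_i$ and use that $|x|\phi(x)$ is bounded. □

## 3. Proof of Theorem 1

In this section $d=2$, $v^*=0$ and $c\le1$. The coordinates of a vector $x$ are $x^{(1)},x^{(2)}$. The core of the proof is the following statement.

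**Proposition 2.** *There is a labelled control with $|u_i|\le1/2$, vanishing outside a set of mass at most $c/2$, under which the positions stay uniformly bounded and the velocities tend uniformly to zero.*

It is proved in Sections 3.1–3.3. We set $\eta=c/32$ and $\Phi=\int\phi\in(0,\infty)$.

### 3.1 Deployment of the leaders and cutting of the crowd

Let $V_0$ be the largest initial speed and $V=V_0+4$. Fix a smooth closed curve $\Gamma$ of length $\mathcal L$, parametrized by arclength. We require $\Gamma(\theta)=\theta e_1$ for $|\theta|\le6V$, which we call the *straight part*, and $|\Gamma|_\infty\ge6V$ elsewhere.

Choose three disjoint teams of *leaders* $L_0,L_1,L_2$, each of mass $m_0\le c/12$. All other agents are *followers*. Since $\mu^0$ has no atoms, we can assign targets $\hat y_i$ to the leaders measurably, as follows.

⋄ For the *blanket* $L_0$, the target $\hat y_i$ is uniform in $[-V,V]^2$.

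⋄ For the *rows* $L_1$, we take $\hat y_i=\Gamma(\theta_i)+r_ie_2$, with $(\theta_i,r_i)$ uniform in $(\mathbb R/\mathcal L\mathbb Z)\times[-V,V]$.

⋄ The *columns* $L_2$ are obtained by exchanging the two coordinates. Everything said of $L_1$ applies to $L_2$ after this exchange.

**Deployment.** Fix a small $\delta$ and then a large $T_0$. Apply no control before $T_0$. Corollary 1 gives $|z_i(T_0)|\le\delta T_0$.

Afterwards, prescribe $x_i=tY_i(\log t)$ for the leaders. The curve $Y_i$ continues the free motion in a $C^1$ way, comes to rest, travels to $\hat y_i$ and stays there. Its first derivative is at most $\delta$ and its second at most $1$. All leaders arrive by a time $T_1$ that does not depend on $m_0$. They satisfy $|z_i|\le\delta\min\{t,T_1\}$ and $|\dot v_i|\le2/t$. By Corollary 1, their controls are at most $1/2$.

On $[0,T_1]$ the leaders' speeds are bounded independently of $m_0$. So the largest speed of a follower grows at rate $O(m_0)$. Fix $m_0$ so that it stays below $V_0+1$. Then $|x_i(T_1)|\le(V_0+2)T_1$ for followers. After $T_1$, the variation of $x_i/t$ is at most

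$$\int_{T_1}^\infty(\delta T_1+Ct^{1/\beta})\,t^{-2}\,dt\le1.$$

Hence followers satisfy $|x_i|\le(V-1)t$ for as long as we keep the leaders at $x_i=t\hat y_i$.

**Cutting.** Fix $\gamma\in(1/\beta,1/2)$. For a large time $T$, set

$$\ell=T^\gamma,\qquad h=\ell/T,\qquad E=h\ell.$$

As $T\to\infty$, we have $h\le E\to0$ and $T\ell^{-\beta}\to0$. Let $T_-=T/(1+\eta)$.

Tile the plane with squares $y+h[-1,1)^2$, where the centres $y$ range over a translate of $2h\mathbb Z^2$. For a follower $i$, let $y_i$ be the centre of the square containing $x_i(T_-)/T_-$. Followers with the same centre form a *cell*. The square of each cell lies in $[-V,V]^2$. On $[T_-,T]$, put $q_i=(x_i/t-y_i)/h$.

Averaging over translations, we can choose the tiling so that the followers with $|q_i(T_-)|_\infty\ge1-4\eta$ have mass at most $8\eta=c/4$. These followers are controlled during $[T_-,T]$, and no follower is controlled at any other time. We make their $z_i$ move affinely to $\ell q_i(T_-)$ in unit time and then stay constant.

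Before $T_-$, all agents have $|z_i|\le\ell$. By Corollary 1 with $Z=\sqrt2\ell$, all agents have $|z_i|\le2\ell$ up to time $T$, and the controls used on $[T_-,T]$ are $O(h)$.

We have $\dot q_i=-z_i/(ht^2)$ and $\int_{T_-}^Tdt/(ht^2)=\eta/\ell$. So the controlled followers satisfy $q_i(T)=(1-\eta)q_i(T_-)+O(1/T)$, and the other $q_i$ move by at most $2\eta$. Consequently, every follower satisfies

$$|q_i(T)|_\infty\le1-\eta/2,\qquad|z_i(T)|\le2\ell.\tag{7}$$

### 3.2 Fundamental step: trapping the cells

**The model trap.** Let $J$ be the matrix exchanging the two coordinates. Fix a smooth $1$-periodic function $B_0$ that vanishes near the integers and satisfies $\int_0^1B_0=0$ and $\int_0^1B_0^2=1$. Put $B(s)=\Lambda B_0(ks)$, and let primes denote derivatives in $s$. With $\Lambda p=q'-BJq$, the equation $q''=(B'J+\kappa(s))q-\nu q'$ becomes

$$q'=\Lambda p+BJq,\qquad\Lambda p'=\kappa q-(\nu+BJ)(\Lambda p+BJq).\tag{8}$$

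We write it as $Q'=\mathcal A(s)Q$ for $Q=(q,p)$, and call its propagator $R(s,\tilde s)$. Let $q_\pm=(q^{(1)}\pm q^{(2)})/2$, and define $p_\pm$ likewise. The norm $\|Q\|=|(q_+,p_+)|+|(q_-,p_-)|$ satisfies

$$|q|_\infty\le\|Q\|\le|q|_\infty+|p|_\infty.$$

Set $M=2/(\beta-2)$.

**Lemma 2.** *There are $\Lambda\ge32/\eta$, $k\in\mathbb N$ and $\nu_0>0$ such that, if $0\le\nu\le\nu_0$ and $\int_0^\infty|\kappa|\le M+1$, then*

$$\|R(s,\tilde s)\|\le(1+\eta/8)e^{-\nu(s-\tilde s)/2}\qquad\text{for }s\ge\tilde s\ge0.$$

*Proof.* The system splits into two planar systems, in which $J=\pm1$. Choose $\Lambda\in\pi/2+2\pi\mathbb N$ so large that $e^{2(M+1)/\Lambda}\le1+\eta/32$.

First let $\kappa=0$. For each planar system, $\tilde R=e^{\nu(s-\tilde s)/2}R$ has determinant one. As $k\to\infty$ and $\nu\to0$, the coefficients stay bounded and converge weakly to those of $q'=\Lambda p$, $p'=-\Lambda q$. Hence $\tilde R$ converges to a rotation uniformly on $[0,1]^2$, and $\tilde R(1,0)$ converges to a quarter-turn.

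A real matrix of determinant one that is close to a quarter-turn is conjugate to a rotation, by a matrix close to the identity. All its powers therefore have norm $1+o(1)$. By periodicity, $\|\tilde R\|\le1+\eta/32$ for $k$ large and $\nu$ small. By Gronwall's lemma, restoring $\kappa$ costs a factor at most $e^{2(M+1)/\Lambda}$. □

**Scales.** One more parameter $s_1$ will be chosen, large with respect to $T$. From now on, constants are independent of $T$ and $s_1$. Define

$$\varrho(s)=\frac{\min\{1,(s_1+1-s)_+\}}{1+s/M},\qquad D(s)=\ell\exp\int_0^s\varrho,\qquad t=T+\frac1E\int_0^sD^2.$$

The last formula identifies $s\ge0$ with $t\ge T$. The number $D$ will be the size of the traps, and it equals a constant $D_*$ for $s\ge s_1+1$. One computes

$$\dot D=E\varrho/D,\qquad\ddot D=-\kappa E^2/D^3,\qquad\kappa:=\varrho^2-\varrho'.$$

Here $0\le\kappa\le3$ and $\int\kappa\le M+1$.

The trap of the cell with centre $y$ will sit at $a(t)y$. We take $a=t$ until $s=s_1+1$. Then we take $\ddot a=-D_*^{-7/2}$ until $\dot a=0$, and keep $a$ constant afterwards. For $s_1$ large,

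$$D\le ha,\qquad D^2\le2Ea,\qquad a\ell^2E^2/D^4\le3E,\qquad|\ddot a|\le h.\tag{9}$$

The first two bounds follow from $\dot D\le h$ and $\frac{d}{dt}D^2\le2E$. For the third, if $s\le s_1+1$, then $a\le(1+s)D^2/E$ and $D/\ell\ge(1+s)/2$, which gives the bound $2E$. Afterwards $a$ grows by at most $D_*^{7/2}$.

**Nominal motion of the leaders.** For $i\in L_0$, write $\hat y_i=y_i+h\xi_i$, with $y_i$ a centre of the tiling and $\xi_i\in[-1,1)^2$. For $i\in L_1$, write $r_i=\bar r_i+h\xi_i$, with $\bar r_i$ the ordinate of a row of centres and $\xi_i\in[-1,1)$. Set $\Theta=2V\mathcal L\ell B/(\Phi m_0)$ and

$$\bar x_i=ay_i+D\xi_i\quad(i\in L_0),\qquad\bar x_i=a\Gamma(\theta_i+\Theta\xi_i)+(a\bar r_i+D\xi_i)e_2\quad(i\in L_1).$$

At $t=T$, these positions and their velocities equal $T\hat y_i$ and $\hat y_i$. We have $|\dot\Theta|\le C\ell E/D^2\le Ch$ and $|\ddot\Theta|\le C\ell E^2/D^4$. So (9) gives $|\ddot{\bar x}_i|\le CE$.

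Since $D\le ha$, the squares $ay+D[-1,1)^2$ are disjoint, and so are the horizontal bands containing them. The nominal spatial densities of $L_0$ and of the straight parts of $L_1$ are therefore bounded by

$$n_0=\frac{m_0h^2}{4V^2D^2},\qquad n_1=\frac{m_0h}{2V\mathcal LaD}\le\frac{ChE}{D^3}.$$

They are equal to these values on the square of each cell. Rows that are not on their straight part lie outside $[-4.5Va,4.5Va]^2$, and $a^{-2}\le Cn_1$. Hence

$$\int_{L_1\cup L_2}\langle\bar x_j-x\rangle^{-\beta}dj\le\begin{cases}Cn_1&\text{if }|x|_\infty\le2Va,\\ C/a&\text{for all }x.\end{cases}\tag{10}$$

The second bound holds loop by loop.

**Actual motion of the leaders.** The blanket follows $\bar x_i$ exactly. A row leader cannot do so, because the drag it feels when crossing a dense cluster may exceed its control. We let it lag.

Let $A$ consist of the followers and the blanket, and let

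$$\varphi(x)=\int_{-\infty}^{x^{(1)}}\phi(r,x^{(2)})\,dr.$$

This function is bounded, and $|\partial_2\varphi(x)|\le C\langle x^{(2)}\rangle^{-\beta}$. Let $\chi\in[0,1]$ be smooth, equal to $1$ on $[-3V,3V]^2$ and supported in $[-4V,4V]^2$. For $i\in L_1$, we prescribe $x_i=\bar x_i+\lambda_ie_1$, where

$$\dot\lambda_i=\zeta_i-G_i+G_i(T),\qquad\dot\zeta_i=-2\sigma\zeta_i-\sigma^2\lambda_i,\qquad G_i=\chi(x_i/a)\int_A\varphi(x_i-x_j)\,dj,$$

and $\lambda_i(T)=\zeta_i(T)=0$. In the time $\sigma t$, the pair $(\sigma\lambda_i,\zeta_i)$ solves a fixed exponentially stable linear system with bounded input. So $\sigma|\lambda_i|+|\zeta_i|+|\dot\lambda_i|\le C_1$, where $C_1$ depends only on $\phi$. Fix $\sigma=1/(8C_1)$. Then $|\dot\zeta_i|\le1/4$, and $\lambda_i,\dot\lambda_i$ are $O(1)$.

Together with the equations of the followers, this is a locally Lipschitz system with a global solution.

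**Coordinates for the followers.** For $n=1,2$, let

$$g^{(n)}(t,x)=\int_{L_n}\int_0^{\lambda_j}\phi(\bar x_j+re_n-x)\,dr\,dj.$$

By (10), $|g|+|\nabla_xg|\le Cn_1$ for $|x|_\infty\le2Va$. For a follower, define $Q_i=(q_i,p_i)$ by

$$x_i=ay_i+Dq_i,\qquad\Lambda p_i=q_i'-BJq_i-\frac DE\,g(t,x_i).$$

Differentiating the first relation gives

$$v_i=\dot ay_i+\frac ED(\varrho q_i+q_i'),\qquad q_i''=\kappa q_i+\frac{D^3}{E^2}(\dot v_i-\ddot ay_i).\tag{11}$$

At $s=0$ we have $q_i'=-z_i/\ell$ and $g=0$. So (7) yields $\|Q_i(0)\|\le1-7\eta/16$. Finally, set

$$\nu=\frac{\Phi n_0D^2}{E}=\frac{\Phi m_0}{4V^2T},\qquad\mathfrak e(s)=\frac{D^{2-\beta}}E+\frac{D^3|\ddot a|}{E^2}.$$

**Lemma 3.** *Let $T$ be large, and let $s_1$ be large with respect to $T$. As long as all followers satisfy $\|Q_i\|\le1-\eta/8$, the following hold.*

*(i) The controls of the leaders are at most $1/2$.*

*(ii) For each follower $i$, with cell $\mathcal C$,*

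$$Q_i'=\mathcal A(s)Q_i+\Big(0,\frac{D^3}{\Lambda E^2}\Psi_i^{\mathcal C}\Big)+O(\mathfrak e).$$

*Proof.* The assumption gives $|q_i'|\le C$, and $A$ lies in $[-2Va,2Va]^2$. Split the nominal velocity of a row leader as

$$\dot{\bar x}_j=\tilde v_j+a\dot\Theta\xi_j\,\partial_\theta\Gamma,$$

and call the last term its *circulation*. For $j\in A$, put $\bar x_j=x_j$ and $\tilde v_j=v_j$. By (9) and (11), every agent satisfies $|\tilde v_j-(\dot a/a)\bar x_j|\le CE/D$. Since $\dot a/a\le2E/D^2$, any two agents satisfy

$$|(\tilde v_j-\tilde v_i)^{(n)}|\le CED^{-2}\big(D+|(\bar x_j-\bar x_i)^{(n)}|\big),\qquad n=1,2.\tag{12}$$

Moreover, all speeds are at most $Cha$.

(i) By (10), the force exerted by $L_1\cup L_2$ on any agent is $O(h)$. By (12), the force exerted by $A$ on a blanket leader is $O(E/D)=O(h)$. The controls of the blanket are thus $O(E)$.

Let $i\in L_1$. If $\chi(x_i/a)\ne1$, then $i$ is at distance at least $Va$ from $A$, and $\Psi_i^A=O(h)$. If $\chi(x_i/a)\ne0$, then $i$ is on its straight part, where neither the circulation nor the lag has a second component. In that case (12) shows that $(\Psi_i^A)^{(2)}=O(h)$, and that

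$$\frac{d}{dt}\int_A\varphi(x_i-x_j)\,dj=-(\Psi_i^A)^{(1)}+\int_A\partial_2\varphi(x_i-x_j)(v_i-v_j)^{(2)}dj=-(\Psi_i^A)^{(1)}+O(h).$$

Also $\frac d{dt}\chi(x_i/a)=O(h)$. In all cases, therefore, $\Psi_i^A=-\dot G_ie_1+O(h)$. It follows that

$$u_i=\ddot{\bar x}_i+(\dot\zeta_i-\dot G_i)e_1-\Psi_i=\dot\zeta_ie_1+O(E).$$

(ii) The ball $\mathcal B=B(x_i,\eta D/8)$ lies in the square of $\mathcal C$ and contains no follower of another cell. We first compute the force on $i$ from outside $\mathcal C$ as if all leaders followed their nominal motion. Each contribution is multiplied by $D^3/E^2$.

(a) *Agents outside $\mathcal B$, without circulation.* By (2) and (12), they contribute $O(D^{2-\beta}/E)$.

(b) *The blanket in $\mathcal B$.* A leader at $x_i+y$ has relative velocity $(E/D)(\varrho y/D-q_i')$. Since $\phi$ is even, the contribution is $-\nu q_i'+O(D^{2-\beta})$.

(c) *Rows and columns in $\mathcal B$, without circulation.* By (12), they contribute $O(n_1D^2/E)=O(1/D)$.

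(d) *Circulation.* By the choice of $\Theta$, we have $D^3E^{-2}n_1a\dot\Theta=B'/\Phi$. A row leader at $x_i+y\in\mathcal B$ has $\xi_j=q_i^{(2)}+y^{(2)}/D$. So the rows in $\mathcal B$ contribute $B'q_i^{(2)}e_1+O(D^{2-\beta})$. The straight parts outside $\mathcal B$ contribute $O(D^{2-\beta})$. The rest of the loops contributes $O(a^{-\beta}/n_1)=O(a^{2-\beta})=O(D^{2-\beta})$. Adding the columns, we obtain $B'Jq_i+O(D^{2-\beta})$.

All these errors are $O(\mathfrak e)$. It remains to account for the lags. For $j\in L_1$,

$$\begin{aligned}\frac d{dt}\int_0^{\lambda_j}\phi(\bar x_j+re_1-x_i)\,dr={}&\phi(x_j-x_i)(v_j-v_i)^{(1)}-\phi(\bar x_j-x_i)(\dot{\bar x}_j-v_i)^{(1)}\\&+(\dot{\bar x}_j-v_i)^{(2)}\int_0^{\lambda_j}\partial_2\phi(\bar x_j+re_1-x_i)\,dr.\end{aligned}$$

Hence the actual force of $L_1$ equals its nominal force plus $\frac d{dt}g^{(1)}(t,x_i)\,e_1$, up to an error bounded by

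$$C\int_{L_1}\langle\bar x_j-x_i\rangle^{-\beta}\,|(\dot{\bar x}_j-v_i)^{(2)}|\,dj.$$

The circulation has no second component on the straight parts. So this error is estimated as in (a), (c) and the last part of (d). By (11), we have proved

$$q_i''=(B'J+\kappa)q_i-\nu q_i'+\frac{D^3}{E^2}\Big(\Psi_i^{\mathcal C}+\frac d{dt}g(t,x_i)\Big)+O(\mathfrak e).$$

The quantity $\tilde g=(D/E)g(t,x_i)$ satisfies $\tilde g=O(D^{-2})$ and $\tilde g'=D^3E^{-2}\frac d{dt}g+\varrho\tilde g$. The definition of $p_i$ now gives (ii). □

**Lemma 4.** *For $T$ large, and $s_1$ large with respect to $T$, all followers satisfy $\|Q_i(s)\|\le1-\eta/4$ for all $s\ge0$. For fixed $T$, the quantity $\limsup_{s\to\infty}\sup_i\|Q_i(s)\|$ tends to zero as $s_1\to\infty$.*

*Proof.* Suppose that the assumption of Lemma 3 holds on $[0,\bar s]$. Fix a cell $\mathcal C$ and a linear form $\mathfrak l$ of dual norm one. For $i\in\mathcal C$, let $w_i=\mathfrak l\big(R(\bar s,s)Q_i(s)\big)$.

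By (11), $Q_i$ is the sum of $(0,Dv_i/(\Lambda E))$ and of a function of $(t,x_i)$ whose Lipschitz constant in $x_i$ is $O(1/D+n_1D/E)=O(1/D)$. Lemmas 2 and 3 thus show that Lemma 1 applies on $\mathcal C$, with

$$b=\frac CD\,e^{-\nu(\bar s-s)/2},\qquad f=\frac{CE}{D^2}\,e^{-\nu(\bar s-s)/2}\,\mathfrak e(s).$$

Since $dt=D^2ds/E$, both $\int b^\beta dt$ and $\int f\,dt$ are at most $CI$, where

$$I=\int_0^{\bar s}e^{-\nu(\bar s-s)/2}\mathfrak e(s)\,ds.$$

Taking the supremum over a dense sequence of forms $\mathfrak l$, we obtain

$$\|Q_i(\bar s)\|\le\Big(1+\frac\eta8\Big)\Big(1-\frac{7\eta}{16}\Big)e^{-\nu\bar s/2}+C(I+I^{1/\beta}).\tag{13}$$

For $s\le s_1$ we have $D=\ell(1+s/M)^M$, so $\mathfrak e=T\ell^{-\beta}(1+s/M)^{-2}$. For $s\ge s_1$ we have

$$\mathfrak e\le\mathfrak e_*:=D(s_1)^{2-\beta}/E+D_*^{-1/2}/E^2,$$

and $\mathfrak e_*\to0$ as $s_1\to\infty$. Therefore

$$I\le MT\ell^{-\beta}e^{-\nu(\bar s-s_1)_+/2}+2\mathfrak e_*/\nu.$$

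Choosing $T$ and then $s_1$ large makes the last term of (13) at most $\eta/16$. Then (13) gives $\|Q_i(\bar s)\|\le1-\eta/4$, and by continuity this holds for all $\bar s$. The second assertion follows by letting $\bar s\to\infty$ in (13). □

### 3.3 Proof of Proposition 2

By Lemma 4, we can choose $s_1$ so that $D_*\ge\nu^{-2}$ and so that $\|Q_i(s_2)\|\le\nu^2$ for all followers, at some integer $s_2$ after $a$ has stopped. Let $t_2$ be the corresponding time. At $t_2$ all nominal velocities vanish, since $B'(s_2)=0$. By (11), the followers' speeds are at most $C\nu^2E/D_*$.

For $t\ge t_2$, give the leaders the control

$$u_i=-\sigma v_i-\int\phi(x_j-x_i)v_j\,dj.$$

Then $\dot v_i=-\big(\sigma+\int\phi(x_j-x_i)\,dj\big)v_i$. The blanket stays at rest. The other leaders have speed at most $C_1e^{-\sigma(t-t_2)}$, so they remain within $O(1)$ of their nominal positions.

Let $U(t)$ be the largest speed of a follower. As long as all followers have $|q_i|_\infty\le1/2$, the blanket exerts on them a drag of coefficient at least $\Phi n_0/2=\nu E/(2D_*^2)$. By (10),

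$$\dot U\le-\frac{\nu E}{2D_*^2}U+Cn_1e^{-\sigma(t-t_2)}.$$

Hence $U\le Ch$ and

$$\int_{t_2}^tU\le\frac{CD_*^2}{\nu E}\Big(\frac{\nu^2E}{D_*}+n_1\Big)\le C\nu D_*.$$

For $T$ large this is less than $D_*/4$, so the condition $|q_i|_\infty\le1/2$ persists. All velocities therefore decay exponentially, and all positions stay bounded. The controls are at most $\sigma C_1+O(h)\le1/2$. The controlled mass is at most $3m_0+c/4\le c/2$. □

### 3.4 From Proposition 2 to Theorem 1

Let $X$ bound the positions in Proposition 2. We may assume that $\epsilon$ is small. Choose a time $T_2$ at which all speeds are at most $\epsilon/8$, and apply Proposition 1 on $[0,T_2]$ with a small $\delta$.

At time $T_2$, all agents satisfy $|x_i|,|v_i|\le R$, where $R$ is independent of $\delta$. Outside a set of mass $m=O(\delta/\epsilon)$, the agents satisfy $|x_i|\le X+1$ and $|v_i|\le\epsilon/4$. We call those agents *good*.

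During a time $R$, apply $u=-\chi_1(|v|)\,v/|v|$, where $\chi_1\in[0,1]$ is Lipschitz, vanishes on $[0,\epsilon/2]$ and equals $1$ on $[3\epsilon/4,\infty)$. The largest speed decreases at unit rate until it is at most $3\epsilon/4$. The largest speed of a good agent grows at rate at most $mR\|\phi\|_\infty$. So for $\delta$ small, this step touches no good agent, and the total touched mass is at most $c/2+\delta+m\le c$. Switching off the control proves the first assertion.

Now let $\phi>0$. Set $\phi_*=\min\{\phi(x):|x|\le4X+15\}$ and assume $\epsilon\le\phi_*/4$. Consider an uncontrolled crowd of mass at least $1/2$, with spatial diameter at most $4X+14$ and velocity diameter at most $2\epsilon$. By the argument of Ha and Liu (2009), it flocks. Indeed, its velocity diameter decays at rate $\phi_*/2$ as long as its spatial diameter has grown by at most $1$, and this decay in turn bounds the growth by $1$.

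Apply this to the good agents, evolving alone from time $T_2$. They stay within $2X+3$ of their barycentre $x_*(t)$, which has a constant velocity of norm at most $\epsilon/4$. On bounded time intervals, their true trajectories differ from these by $O(m)$, as long as they receive no control.

Let $\rho=|x-x_*(t)|$ and $n=(x-x_*(t))/\rho$. Instead of switching off the control, apply

$$u=-\frac{\chi_2(\rho)}{2\epsilon}\Big(v+\frac{3\epsilon}4n\Big),$$

cut off between $|v|=3\epsilon/4$ and $|v|=\epsilon$. Here $\chi_2\in[0,1]$ is Lipschitz, vanishes for $\rho\le2X+4$ and equals $1$ for $\rho\ge2X+5$. This control satisfies (3) and preserves the ball $|v|\le3\epsilon/4$.

Wherever $\rho\ge2X+5$, we have $\ddot\rho\le-(\dot\rho+\epsilon/2)/(2\epsilon)+C\epsilon$. Hence

$$\frac d{dt}(\rho+2\epsilon\dot\rho)\le-\epsilon/4,\qquad|2\epsilon\dot\rho|\le2\epsilon^2.$$

After a time bounded independently of $\delta$, all agents therefore satisfy $\rho\le2X+7$. For $\delta$ small, this step touches no good agent either. The whole crowd now meets the flocking criterion, and we switch off the control. □

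## 4. Proof of Theorem 2

We prove the theorem for all labelled controls with $|u_i|\le1$. The untouched agents, those with $u_i\equiv0$, have mass at least $1-c$.

### 4.1 The line

Let $\varphi(x)=\int_{-\infty}^x\phi$. For an untouched agent, $v_i+\int\varphi(x_i-x_j)\,dj$ is constant in time. Hence $|v_i(t)-v_i(0)|\le\|\phi\|_{L^1}$.

Take $\mu^0$ uniform on $[-1,1]\times[-R,R]$. At any time, the untouched agents with velocity in $B(v^*,\epsilon)$ have mass at most $(\epsilon+\|\phi\|_{L^1})/R$. This is less than $1-c$ for $R$ large. □

### 4.2 Dimension at least three

Fix $R\ge1$ with $(2\epsilon/R)^d<1-c$, and let $X\ge R$ be large. Let $\mu^0$ be the law of $(X\xi+\zeta,\xi)$, where $\xi$ and $\zeta$ are independent and uniform in $B(0,R)$ and $B(0,1)$. Put $\tau=X+t$. The constants below depend only on $\phi,d,R$.

**A bound on the current.** For $\rho\ge X$, let $b(x)=x/\sqrt{\rho^2+|x|^2}$. This field is bounded by $1$ and is $\rho^{-1}$-Lipschitz. Its differential is nonnegative, and at least $(3\rho)^{-1}\mathrm{Id}$ on $B(0,\rho)$. We have

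$$\begin{aligned}\frac d{dt}\int v_i\cdot b(x_i)\,di={}&\int\big(\nabla b(x_i)v_i\cdot v_i+u_i\cdot b(x_i)\big)\,di\\&-\frac12\iint\phi(x_i-x_j)(v_i-v_j)\cdot\big(b(x_i)-b(x_j)\big)\,di\,dj.\end{aligned}$$

For $t\le\rho$ all speeds are at most $2\rho$, so the last term is bounded by $C$. Integration gives $\int_0^\rho\int_{|x_i|\le\rho}|v_i|^2\,di\,dt\le C\rho^2$. By the Cauchy–Schwarz inequality, the same integral of $1+|v_i|$ is at most $C\rho^{3/2}$. Summing over dyadic values of $\rho$, we get

$$\int_0^\infty\!\!\int\frac{1+|v_j|}{(\tau+|x_j|)^{7/4}}\,dj\,dt\le CX^{-1/4}.\tag{14}$$

**Dispersion of the weakly influenced agents.** Define

$$G_i(t)=\int\big(\langle x_j-x_i\rangle^{-7/4}+\tau\langle x_j-x_i\rangle^{-11/4}\big)(1+|v_j|)\,dj.$$

Let $\delta=X^{-1/8}$, and let $A_t$ be the set of untouched agents with $\int_0^tG_i\le\delta$. For such an agent, $|\dot v_i|\le CG_i(1+|v_i|)$. So, up to time $t$,

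$$|v_i-\xi_i|\le C\delta,\qquad|x_i|\le C\tau.\tag{15}$$

Assumption (2) implies

$$|\phi(x)-\phi(y)|\le C|x-y|\big(\langle x\rangle^{-11/4}+\langle y\rangle^{-11/4}\big).$$

This follows from the mean value theorem if $2|x-y|\le\max\{\langle x\rangle,\langle y\rangle\}$, and from the bound on $\phi$ otherwise.

Let $i,k\in A_t$ have the same $\zeta$, and put $\Delta=x_i-x_k$. Up to time $t$,

$$|\ddot\Delta|\le C(G_i+G_k)\big(|\Delta|/\tau+|\dot\Delta|\big).$$

Since $\Delta(0)=X\dot\Delta(0)$, the ratio $|\Delta|/\tau$ is bounded by the running maximum of $|\dot\Delta|$. Gronwall's lemma gives $|\dot\Delta-\dot\Delta(0)|\le C\delta|\xi_i-\xi_k|$. For $X$ large, it follows that $|\Delta(t)|\ge\tau|\xi_i-\xi_k|/2$.

Integrating in $\zeta$, we find that the agents of $A_t$ in any spatial ball of radius $r$ have mass at most $C(r/\tau)^d$. As $11/4<d$, this and (15) give

$$\int_{A_t}\langle x-x_i\rangle^{-\alpha}di\le C(\tau+|x|)^{-\alpha}\qquad\text{for all }x\text{ and }\alpha\in\{7/4,11/4\}.$$

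By (14), we conclude that $\int_0^\infty\int_{A_t}G_i\,di\,dt\le CX^{-1/4}$.

**Conclusion.** An untouched agent that ever leaves $A_t$ contributes $\delta$ to the time integral above. Such agents therefore have mass at most $CX^{-1/4}/\delta=C\delta$. All other untouched agents satisfy (15) forever.

At any time, the untouched agents with velocity in $B(v^*,\epsilon)$ thus have mass at most $((\epsilon+C\delta)/R)^d+C\delta$. For $X$ large this is less than $1-c$, so the solution is not $\epsilon$-aligned. □
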